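# Finding All Strong Communities of a Convex Game with $O(n\log^2 n)$ Submodular Minimizations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Al-Bashabsheh and Chan showed that the strong communities of a convex game on $n$ players form a dendrogram. Their recursion uses $O(n^2)$ submodular function minimizations for a single strength threshold. We compute the entire dendrogram of any real-valued convex game, with exact strengths, using $O(n\log^2 n)$ ordinary (non-parametric) minimizations and $O(n^2)$ evaluations of the game. The algorithm is deterministic, its operation count does not depend on the values of the game, and the minimization routine may break ties arbitrarily. If the routine returns the smallest or the largest minimizer on request, then one threshold takes at most $2n-1$ minimizations, and a Las Vegas variant finds the dendrogram with $O(n\log^2 n)$ expected oracle calls, evaluations included. The last bound is optimal in this oracle model up to the factor $\log^2 n$.**

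## I. Introduction

This paper concerns the cost of detecting a hierarchy of communities. Cooperative game theory gives one way to define such a hierarchy. Zhao, Al-Bashabsheh and Chan [1] measure the strength of a coalition in a convex game [2] by the support that its core can give to any part of it. They prove that the maximal coalitions of strength above $\alpha$ form a dendrogram as $\alpha$ varies. For one $\alpha$, they compute these coalitions by a recursion with $O(n)$ levels and one minimization per remaining player at each level [1, Theorem 4]. For the whole dendrogram, they use parametric minimization or repeat the recursion at the critical values.

Related structures have a longer history. For a fixed threshold, strong coalitions generalize the in-solid sets of a digraph [3]. The closest parametric problem is the principal sequence of partitions [4], which underlies info-clustering [5]. Narayanan computes it with $O(n^2)$ minimizations [4], and Kolmogorov computes it for graphs with $n$ parametric max-flows [6]. Chandrasekaran and Sagar [7] reach almost-linear time for graphs with polynomially bounded integer capacities. They bisect the parameter range, so their recursion depth grows with the bit length of the data.

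In this work, we show that $O(n\log^2 n)$ ordinary minimizations and $O(n^2)$ evaluations give all strong communities of any real-valued convex game. We know of no earlier reduction with a subquadratic number of ordinary minimizations that is independent of the values of the game. The algorithm cuts the parameter range into intervals. For each interval it keeps a set of *terminals*, at least one of which takes part in every merge inside that interval. The main structural result is that, in a suitably narrow interval, two greedy passes remove a constant fraction of the terminals.

Several tools are borrowed. Splitting a hierarchy by restriction and contraction follows [4], [7]. Lemma 7 adapts the breakpoint search of Eisner and Severance [8], and splitting at the median of a batch of candidates follows Megiddo [9]. The weights in Lemma 8 come from the greedy algorithm for Dilworth truncation [10]. Drawing exact conclusions from a polynomial gap between scales goes back to Tardos [11].

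Section II gives the definitions and the oracle model. Section III states the theorems and develops the structure behind them. Section IV gives the algorithm, Section V discusses its consequences, and Section VI concludes. Some proofs are deferred to the Appendix.

## II. Problem Formulation

Let $(V,g)$ be a convex game: $n=|V|\ge2$, and $g:2^V\to\mathbb R$ is supermodular with $g(\emptyset)=0$.

**Definition 1** ([1]) The *strength* of $C\subseteq V$ with $|C|>1$ is
$$\sigma(C):=\min_{\emptyset\ne B\subsetneq C}\ \max_{r\in\mathrm{Core}(C,g)}\frac{r(B)}{|B|}.$$
The *strong communities* $\mathcal C_\alpha(V)$ are the maximal such sets with $\sigma(C)>\alpha$. □

By [1, Theorem 1],
$$\sigma(C)=\min_{\emptyset\ne B\subsetneq C}\frac{g(C)-g(B)}{|C\setminus B|}.\tag{1}$$
We set $\sigma(\{i\})=+\infty$ and define the submodular function $f_\alpha(B):=\alpha|B|-g(B)$. Then
$$\sigma(C)\ge\alpha\iff f_\alpha(C)\le f_\alpha(B)\ \text{ for all }\emptyset\ne B\subsetneq C,\tag{2}$$
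and the same holds with both inequalities strict. Computing the *dendrogram* means finding $\mathcal C_\alpha(V)$ for every real $\alpha$. This also gives the strength of each community $C$, which is $\sup\{\alpha:C\in\mathcal C_\alpha(V)\}$.

**Definition 2** In a *minimization*, the algorithm specifies a nonempty collection $\mathcal D\subseteq2^V$ closed under union and intersection, and a known submodular function $\psi$ on $\mathcal D$. It receives the minimum of $\psi-g$ over $\mathcal D$ and some minimizer. An *evaluation* returns one value $g(B)$, and is the special case $\mathcal D=\{B\}$. A *call* is an operation of either kind. □

In our algorithms, $\mathcal D$ always consists of the unions of one fixed set with any selection from a list of disjoint sets. The function $\psi$ is modular plus a maximum of weights of the selected sets. Each minimization is therefore an unconstrained submodular minimization on fewer than $n$ elements. One value of its objective costs one value of $g$ and $O(n)$ arithmetic operations.

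## III. Main results

### A. Complexity of the dendrogram

**Theorem 1** *The dendrogram of any real-valued convex game can be computed deterministically with $O(n\log^2n)$ minimizations, $O(n^2)$ evaluations, and $\tilde O(n^3)$ further arithmetic operations and comparisons.*

**Theorem 2** *Suppose each minimization returns the smallest or the largest minimizer, as requested.*

*1) For a given $\alpha$, $\mathcal C_\alpha(V)$ can be computed deterministically with at most $2n-1$ minimizations and $n$ evaluations.*

*2) A Las Vegas algorithm computes the dendrogram with $O(n\log^2n)$ expected calls.*

**Theorem 3** *For every $n\ge2$ there is an $\alpha$ such that deciding whether $V\in\mathcal C_\alpha(V)$ takes, in the worst case, at least $n$ calls deterministically, and at least $n/3$ expected calls with error probability at most $1/3$. This holds even if each call returns all minimizers.*

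Theorem 1 is proved in Section IV, and the other two in the Appendix.

### B. Characterization by independent families

A *family* is a collection of disjoint nonempty subsets of $V$. We write $\mathcal B+T$ and $\mathcal B-T$ for adding and removing a member. For a nonempty family, put $f_\alpha(\mathcal B):=f_\alpha(\bigcup\mathcal B)$ and
$$F_\alpha(\mathcal B):=f_\alpha(\mathcal B)-\min_{P\in\mathcal B}f_\alpha(P).$$
Subfamilies on which these functions are evaluated are always nonempty.

A maximum of weights is a submodular set function. Hence $F_\alpha$ satisfies the submodular inequality for any two subfamilies of a family that share a member. It vanishes when $|\mathcal B|=1$. When $|\mathcal B|\ge2$, it is a maximum of affine functions of $\alpha$ with slopes in $[1,n]$, so
$$\delta\le F_{\alpha+\delta}(\mathcal B)-F_\alpha(\mathcal B)\le n\delta\qquad(\delta\ge0).\tag{3}$$
Its unique zero is the *level*
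$$\ell(\mathcal B):=\min_{P\in\mathcal B}\frac{g(\bigcup\mathcal B)-g(P)}{|\bigcup\mathcal B|-|P|}\ \ge\ \sigma\Big(\bigcup\mathcal B\Big).\tag{4}$$

**Definition 3** A family $\mathcal B$ is *$\alpha$-violated* if $F_\alpha(\mathcal B)<0$, that is, if $|\mathcal B|\ge2$ and $\ell(\mathcal B)>\alpha$. A family is *$\alpha$-independent* if it has no $\alpha$-violated subfamily. An *$\alpha$-partition* of $X\subseteq V$ is an $\alpha$-independent partition of $X$ whose members have strength at least $\alpha$. □

Independence is preserved by increasing $\alpha$ and by passing to subfamilies. The second assertion of the next lemma is [1, Lemma 1].

**Lemma 1** *If $\sigma(C)\ge\alpha$ and $B\cap C\neq\emptyset$, then $f_\alpha(B\cup C)\le f_\alpha(B)$, strictly if $\sigma(C)>\alpha$ and $C\not\subseteq B$. If $C\cap C'\ne\emptyset$, then $\sigma(C\cup C')\ge\min\{\sigma(C),\sigma(C')\}$.*

**Lemma 2** *Let $\mathcal B$ be a partition of $X$ whose members have strength at least $\alpha$.*

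*1) If $\mathcal B$ minimizes $f_\alpha$ among its subfamilies, or minimizes $F_\alpha$ among them, then $\sigma(X)\ge\alpha$. If it is the only minimizer and all members have strength above $\alpha$, then $\sigma(X)>\alpha$.*

*2) $\mathcal B$ is an $\alpha$-partition if and only if every subset of $X$ of strength above $\alpha$ lies in one member.*

### C. Structure across a gap of scales

Throughout this subsection, $\mathcal A$ is a $b$-independent family, $a<b$, and
$$b-c>n^3(b-a).\tag{5}$$
Violated families need not be closed under intersection. The gap (5) lets us enlarge them to a collection that is closed.

**Lemma 3** *There is a collection $\mathbb K$ of nonempty subfamilies of $\mathcal A$ such that:*

*1) if two families in $\mathbb K$ share a member, their union and intersection are in $\mathbb K$;*

*2) every $a$-violated subfamily of $\mathcal A$ is in $\mathbb K$;*

*3) every family in $\mathbb K$ with at least two members is $c$-violated.*

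PROOF Let $H$ be the hypergraph on $\mathcal A$ whose edges are the $a$-violated subfamilies. Let $H-P$ be obtained by deleting the vertex $P$ and all edges containing it. Put a nonempty $\mathcal B$ in $\mathbb K$ if it lies in one component of $H$ and, for every $P\notin\mathcal B$, in one component of $H-P$. Properties 1) and 2) follow directly.

Since $F_b\ge0$, submodularity bounds $F_b$ of the union, and of the intersection, of two intersecting subfamilies by the sum of their values. By (3), every edge has $F_b\le n(b-a)$. A component with more than one vertex is a union of at most $n$ edges, each meeting the union of the earlier ones. So every component has $F_b\le n^2(b-a)$.

Each $\mathcal B\in\mathbb K$ is the intersection of the at most $n$ components in its definition. Thus $F_b(\mathcal B)\le n^3(b-a)<b-c$. If $|\mathcal B|\ge2$, then (3) gives $F_c(\mathcal B)<0$. ■

A *cycle* consists of $\mathcal B_1,\dots,\mathcal B_s\in\mathbb K$, with $s\ge2$, and distinct members $P_1,\dots,P_s$ such that $P_i\in\mathcal B_i\cap\mathcal B_{i+1}$, indices taken modulo $s$. For any cycle, property 1) gives
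$$\mathcal B_1\cap(\mathcal B_2\cup\dots\cup\mathcal B_s)\in\mathbb K,\quad\text{and this family contains }P_1\text{ and }P_s.\tag{6}$$

In the next two propositions, $\mathcal A$ is the disjoint union of $\mathcal I$ and $\mathcal T$.

**Proposition 1** *Suppose $\mathcal I$ is $c$-independent. For each $T\in\mathcal T$, let $\mathcal N_T\subseteq\mathcal I+T$ contain $T$ and be either $\{T\}$ or $a$-violated. Then $\sum_T(|\mathcal N_T|-1)\le|\mathcal A|$.*

PROOF Join each $T$ to the members of $\mathcal N_T-T$. By (6), a cycle in this graph would give a family in $\mathbb K$ with at least two members, all in $\mathcal I$. That family would be $c$-violated. So the graph is a forest on $\mathcal A$. ■

The following proposition is the basis of Theorem 1.

**Proposition 2** *Suppose $\mathcal I$ is $a$-independent. Let $\mathcal T'\subseteq\mathcal T$ be such that $\mathcal I+T$ and $\{T,T'\}$ are $c$-independent for all $T,T'\in\mathcal T'$. Choose $\mathcal J_1\subseteq\mathcal T$, and then $\mathcal J_2\subseteq\mathcal T\setminus\mathcal J_1$, each inclusionwise maximal subject to $\mathcal I\cup\mathcal J_i$ being $a$-independent. Then*
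$$\max\{|\mathcal J_1|,|\mathcal J_2|\}\ge|\mathcal T'|/8.$$

PROOF Assume $\mathcal T'\neq\emptyset$. Among the families in $\mathbb K$ that lie in $\mathcal I\cup\mathcal T'$ and have at least two members, call the minimal ones *circuits*. A circuit is $c$-violated. By hypothesis it therefore has at least two members in $\mathcal T'$, and at least three members in all.

We claim that the incidence graph between circuits and their members is a forest. Otherwise take a shortest cycle. By (6) and minimality, $\mathcal B_1\subseteq\mathcal B_2\cup\dots\cup\mathcal B_s$. For $s=2$ this forces $\mathcal B_1=\mathcal B_2$. For $s\ge3$, a member of $\mathcal B_1$ other than $P_1,P_s$ lies in another $\mathcal B_j$, which gives a shorter cycle. Both cases are impossible.

In each circuit, join two of its members from $\mathcal T'$ by an edge. By the claim, these edges form a forest on $\mathcal T'$. Let $\mathcal R$ be the larger class of a proper two-coloring. Then $|\mathcal R|\ge|\mathcal T'|/2$, and
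$$\mathcal I\cup\mathcal R\text{ contains no family of }\mathbb K\text{ with two or more members.}\tag{7}$$

Put $\mathcal R'=\mathcal R\setminus(\mathcal J_1\cup\mathcal J_2)$, and fix $i\in\{1,2\}$. The maximal families of $\mathbb K$ inside $\mathcal I\cup\mathcal J_i\cup\mathcal R'$ are pairwise disjoint. By maximality of $\mathcal J_i$, each $T\in\mathcal R'$ belongs to an $a$-violated subfamily of $\mathcal I\cup\mathcal J_i+T$. By (7), that subfamily meets $\mathcal J_i$. So $T$ belongs to a maximal family $\mathcal K_i(T)$ that meets $\mathcal J_i$, and there are at most $|\mathcal J_i|$ such families.

Form a bipartite multigraph with one edge from $\mathcal K_1(T)$ to $\mathcal K_2(T)$ for each $T\in\mathcal R'$. Families on the same side are disjoint, and families on opposite sides meet only inside $\mathcal I\cup\mathcal R'$. By (6), a cycle would contradict (7). Hence the multigraph is a forest, and $|\mathcal R'|\le|\mathcal J_1|+|\mathcal J_2|$. It follows that $|\mathcal T'|\le2|\mathcal R|\le4(|\mathcal J_1|+|\mathcal J_2|)$. ■

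## IV. Computation of Strong Communities

We store $g(P)$ for every member $P$ of a family in use.

### A. Solving one threshold

**Lemma 4** *A partition of $X$ into $k$ sets of strength at least $\alpha$ can be coarsened to an $\alpha$-partition with $k$ evaluations and at most $2k-1$ minimizations.*

PROOF Keep the current partition as a queue $\mathcal Q$, initially everything, and a settled family $\mathcal S$, initially empty. While $\mathcal Q\neq\emptyset$, take $Q\in\mathcal Q$ with the largest $f_\alpha(Q)$. Find a minimizer $\mathcal M$ of $f_\alpha$ among the subfamilies of $\mathcal S+Q$ that contain $Q$.

- If $f_\alpha(\mathcal M)=f_\alpha(Q)$, move $Q$ to $\mathcal S$.
- Otherwise, remove the members of $\mathcal M$ and put their union in $\mathcal Q$.

There are three invariants. All members have strength at least $\alpha$. The family $\mathcal S$ is $\alpha$-independent. No queued set has a larger $f_\alpha$ than any settled set.

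By the third invariant, $F_\alpha=f_\alpha-f_\alpha(Q)$ on the subfamilies searched. In the first case, $\mathcal S+Q$ is therefore independent. In the second case, $F_\alpha(\mathcal M)<0$ while $F_\alpha\ge0$ on the subfamilies of $\mathcal S$. So $\mathcal M$ minimizes $F_\alpha$ among its subfamilies, and its union has strength at least $\alpha$ by Lemma 2. The third invariant is kept because of the choice of $Q$ and because $f_\alpha(\mathcal M)\le f_\alpha(Q)$.

Each iteration decreases $2|\mathcal Q|+|\mathcal S|$, which starts at $2k$ and stays positive. ■

### B. Splitting the parameter range

**Definition 4** A *window* $W$ consists of an interval $[a,b)$ with $a<b$, a $b$-partition $\mathcal U$ of $V$, an $a$-partition $\mathcal L$ of $V$, and a set of *terminals* $\mathcal T\subseteq\mathcal A$. Here $\mathcal A:=\mathcal U\setminus\mathcal L$ is the family of *atoms*, and $\mathcal I:=\mathcal A\setminus\mathcal T$ is required to be $a$-independent. The *rank* of $W$ is $r:=|\mathcal U|-|\mathcal L|$. The window is *finished* if $\mathcal T=\emptyset$, and *narrow over $c$* if (5) holds. □

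By Lemma 2, $\mathcal U$ refines $\mathcal L$, so $|\mathcal A|\le2r$.

In a finished window, a set of strength above $a$ lies in a member of $\mathcal L$. The members of $\mathcal U$ inside that member form an $a$-partition of it, so the set lies in a member of $\mathcal U$. Hence, for all $\alpha\in[a,b)$, $\mathcal C_\alpha(V)$ consists of the non-singleton members of $\mathcal U$. Finished windows are not processed further.

**Lemma 5** *Let $L$ be a list of pairs $(\lambda,C)$ with $a<\lambda\le b$ and $\sigma(C)\ge\lambda$. With $O(r\log(|L|+1))$ calls, $W$ can be split into windows whose intervals partition $[a,b)$ and whose ranks sum to at most $r$. Each unfinished one, $W'$, has these properties:*

*1) Its atoms are unions of atoms of $W$. Its terminals are inherited, meaning that they are the atoms containing a terminal of $W$. Moreover $\mathcal I'\subseteq\mathcal I$.*

*2) If $(\lambda,C)\in L$ and $\lambda>a'$, then $\lambda\ge b'$ and $C$ lies in a member of $\mathcal U'$.*

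PROOF Let $\lambda$ be a median of the distinct listed values. Each set $C$ listed with $\lambda$ lies in a member of $\mathcal L$. For each such $C$, merge the members of $\mathcal U$ that meet it. By Lemma 1, all strengths remain at least $\lambda$.

Apply Lemma 4 at $\lambda$ to the resulting partition of $\bigcup\mathcal A$, and add back the members of $\mathcal U\cap\mathcal L$. Call the result $\mathcal M$. Every set of strength above $\lambda$ lies in $\bigcup\mathcal A$ or in a member of $\mathcal U\cap\mathcal L$. So $\mathcal M$ is a $\lambda$-partition of $V$ by Lemma 2.

Create a window on $[a,\lambda)$ with partitions $\mathcal M,\mathcal L$. If $\lambda<b$, also create one on $[\lambda,b)$ with partitions $\mathcal U,\mathcal M$. Their ranks sum to at most $r$. A new atom has strength above $a$, so by (4) it cannot be a union of two or more members of $\mathcal I$. Thus the inherited terminals are valid and 1) holds.

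Recurse on the two sides with the smaller and the larger listed values. Each depth of the recursion costs $O(r)$ calls in total. At the end, no listed value is interior to an unfinished window. If $\lambda=b'$, then $C$ was merged explicitly. If $\lambda>b'$, Lemma 2 applies. This proves 2). ■

To split at a value $\lambda$ alone, we list it with a singleton.

### C. Following one terminal

For a set $M$ that is the union of $T$ and some members of $\mathcal I$, let $\mathcal I[M]$ consist of $M$ and the members of $\mathcal I$ outside $M$.

**Lemma 6** *Suppose $\mathcal I$ is $\alpha$-independent and all members of the family $\mathcal I+T$ have strength at least $\alpha$. With $O(\log n)$ calls one can find $\mathcal M\subseteq\mathcal I+T$ containing $T$, either equal to $\{T\}$ or $\alpha$-violated, such that $\mathcal I[\bigcup\mathcal M]$ is an $\alpha$-partition.*

PROOF Every $\alpha$-violated subfamily contains $T$. Let $\mu$ be the least value of $f_\alpha$ on such a subfamily, with $\mu=\infty$ if there is none. For a real $t$, the function
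$$\mathcal B\mapsto f_\alpha(\mathcal B)+\max\Big\{-t,\ \max_{P\in\mathcal B}\big(-f_\alpha(P)\big)\Big\}$$
is submodular on the subfamilies containing $T$. Its minimum is negative exactly when $\mu<t$. Binary search over the values $f_\alpha(P)$ therefore finds $\mathcal J=\{P\in\mathcal I:f_\alpha(P)>\mu\}$.

Let $\mathcal M$ minimize $f_\alpha$ among the subfamilies of $\mathcal J+T$ containing $T$. If $\mu=\infty$, then $\mathcal M=\{T\}$ and we are done.

Otherwise, a violated family attaining $\mu$ lies in $\mathcal J+T$, and all members of $\mathcal J+T$ have value above $\mu$. So $\mathcal M$ is violated and $f_\alpha(\mathcal M)=\mu$. Subfamilies of $\mathcal J$ have value above $\mu$ by independence. Hence $M=\bigcup\mathcal M$ has strength at least $\alpha$ by Lemma 2.

A violated subfamily of $\mathcal I[M]$ would contain $M$ and have value below $\mu$. Replacing $M$ by the members of $\mathcal M$ would leave it violated, contrary to the definition of $\mu$. ■

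**Lemma 7** *Let $T$ be a terminal of a window, and let $\mathcal N_T$ be the output of Lemma 6 at $a$. With $O((|\mathcal N_T|-1)\log n)$ further calls one can find sets*
$$T=C_0\subsetneq\dots\subsetneq C_s=\bigcup\mathcal N_T$$
*and values $\lambda_1,\dots,\lambda_s\in[a,b]$ with the following properties. For $j\ge1$, $\sigma(C_j)\ge\lambda_j$. For $0\le j\le s$, $\mathcal I[C_j]$ is a $\lambda_{j+1}$-partition, where $\lambda_{s+1}:=a$.*

PROOF Assume $\mathcal N_T\ne\{T\}$. We recurse on pairs $C\subsetneq D$ for which $\mathcal I[C]$ is an $\alpha_C$-partition and $\mathcal I[D]$ is an $\alpha_D$-partition, with $a\le\alpha_D\le\alpha_C\le b$. Start with $C=T$, $\alpha_C=b$, $D=\bigcup\mathcal N_T$ and $\alpha_D=a$.

Let $\mathcal E$ consist of the members of $\mathcal I[C]$ inside $D$, and put $\alpha=\ell(\mathcal E)$. Then $\alpha\ge\alpha_D$ by (4), and $\alpha\le\alpha_C$ by independence. Apply Lemma 6 to $\mathcal E$ at $\alpha$, with $C$ as the distinguished member, and let $M$ be the union of its output.

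Every subset of $\bigcup(\mathcal I+T)$ of strength above $\alpha$ lies in a member of $\mathcal I[D]$, and hence in a member of $\mathcal I[M]$. So $\mathcal I[M]$ is an $\alpha$-partition by Lemma 2. Also $M\ne D$, because $F_\alpha(\mathcal E)=0$.

If $M=C$, then $\mathcal E$ is $\alpha$-independent. It thus minimizes $F_\alpha$ among its subfamilies, and $\sigma(D)\ge\alpha$. Record $C,D$ as consecutive sets $C_{j-1},C_j$, with $\lambda_j=\alpha$. If $M\ne C$, recurse on $(C,M)$ and $(M,D)$ with $\alpha_M=\alpha$.

The recursion tree is binary and has $s\le|\mathcal N_T|-1$ leaves, which gives the bound. ■

### D. Locating the scale

Bisection alone cannot produce a narrow window near $a$, because critical values may lie arbitrarily close to $a$. The next lemma finds the relevant distances from $a$ directly.

**Lemma 8** *With $O(r\log n)$ calls, a window with $\tau\ge1$ terminals can be split into windows of total rank at most $r$. Each of them either is given a set of at most $\tau/2$ terminals, or is narrow over $a$ and satisfies part 1) of Lemma 5.*

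PROOF Start with $\mathcal E_1=\mathcal A$ and $t_0=b-a$, and run rounds $i=1,2,\dots$ as follows.

*Weights.* Order $\mathcal E_i$ with its members from $\mathcal I$ first, and give these weight $y=0$. Each other member will contain a terminal, so there are at most $\tau$ of them. For each such member $T$ in turn, set
$$y(T):=-\min_{\mathcal B}\big\{F_a(\mathcal B)+y(\mathcal B-T)\big\}\ \ge0.$$
Here $\mathcal B$ ranges over the subfamilies whose last member is $T$, and $y$ is extended additively. Let $\mathcal B_T$ be a minimizer. Then
$$F_a(\mathcal B)\ge-y(\mathcal B)\ \text{ for all }\mathcal B\subseteq\mathcal E_i,\qquad F_a(\mathcal B_T)=-y(\mathcal B_T).\tag{8}$$

Let $q_i\ge0$ be the least number such that at most $\tau/2$ members have weight above $q_i$. Call those members *heavy*. By (3) and (8), the other members form an $(a+nq_i)$-independent family. Put $t_i=\min\{q_i,t_{i-1}\}$, and stop if $t_i=0$.

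*Merging.* Otherwise put $\alpha_i=a+t_i/(2n)$. The values $\alpha_i$ are below $b$ and do not increase, so by induction the members of $\mathcal E_i$ have strength at least $\alpha_i$. More than $\tau/2$ members $T$ have $y(T)\ge t_i$. For each of them, (3) and (8) give
$$F_{\alpha_i}(\mathcal B_T)\le-y(\mathcal B_T)+t_i/2<-y(\mathcal B_T-T)\le0.$$
On the other hand, every subfamily of $\mathcal B_T-T$ has $F_{\alpha_i}\ge-y(\mathcal B_T-T)$.

Find a minimizer of $F_{\alpha_i}$ among the subfamilies of $\mathcal B_T$ containing $T$. By these inequalities, it contains a member earlier than $T$ and minimizes $F_{\alpha_i}$ among all its own subfamilies. Its union has strength at least $\alpha_i$ by Lemma 2. Merge along all these minimizers to obtain $\mathcal E_{i+1}$. By Lemma 1, its members have strength at least $\alpha_i$.

More than $\tau/2$ members were joined to earlier ones, so $|\mathcal E_{i+1}|<|\mathcal E_i|-\tau/2$. A round costs $O(\tau)$ calls, so all rounds together cost $O(r)$.

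*Splitting.* Apply Lemma 5 to the following list. For each $i$ with $t_i>0$, include the pairs $(\alpha_i,C)$ for $C\in\mathcal E_{i+1}$, and the value $a+nt_i$ if it is at most $b$. Let $W'$ be a resulting unfinished window.

Suppose first that $[a',b')\subseteq[\alpha_i,a+nt_i]$ for some $i$. Bisect it to depth $\lceil\log_2(2n^5)\rceil$. Each piece has width at most $t_i/(2n^4)$ and right endpoint above $a+t_i/(2n)$, so it is narrow over $a$. All these bisections cost $O(r\log n)$ calls.

Otherwise, take the least $i$ with $a'\ge a+nt_i$. It exists because the last $t_i$ is zero. We have $a'<a+nt_{i-1}$, also when $i=1$. So $t_i<t_{i-1}$, and hence $t_i=q_i$.

If $i>1$, then $\alpha_{i-1}>a'$, since otherwise $W'$ would fall under the first case. By Lemma 5, the atoms of $W'$ are therefore unions of members of $\mathcal E_i$. This also holds for $i=1$. Take as terminals the atoms that contain a heavy member of $\mathcal E_i$. The non-heavy members are $a'$-independent, so by (4) every other atom is a single non-heavy member. This is a valid set of at most $\tau/2$ terminals. ■

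### E. Computing the dendrogram

An *epoch* applies the following steps to an unfinished window $W_0$. We write $W_k$ for any window produced by Step $k$, and use the subscript $k$ for its data. Each step is applied to all unfinished windows passed on by the previous step.

1. Apply Lemma 8 to $W_0$. Windows given a reduced terminal set leave the epoch. The others are narrow over $a_0$.
2. For every terminal of $W_1$, compute the chain of Lemma 7. Split $W_1$ at all pairs $(\lambda_j,C_j)$ with $\lambda_j>a_1$.
3. For every two terminals $S,S'$ of $W_2$, compute $\lambda=\ell(\{S,S'\})$. Split $W_2$ at all pairs $(\lambda,S\cup S')$ with $\lambda>a_2$.
4. Apply Lemma 8 to $W_3$. Windows given a reduced terminal set leave the epoch. The others are narrow over $a_3$.
5. In $W_4$, construct $\mathcal J_1$ and $\mathcal J_2$ of Proposition 2 greedily. Remove the larger one from the terminal set.

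The pairs in Step 3 are admissible: $\lambda\le b_2$ by independence, and $\sigma(S\cup S')\ge\lambda$ by Lemma 2. In Step 5, one minimization of $F_{a_4}$ tests whether a given terminal can be added.

**Proposition 3** *An epoch on a window of rank $r$ with $\tau$ terminals uses $O(r\log n)$ calls, plus at most $\tau r$ evaluations of pairs in Step 3. Every resulting window has at most $7\tau/8$ terminals.*

PROOF After each step the ranks sum to at most $r$, and every list has length polynomial in $n$. So all uses of Lemmas 5 and 8 cost $O(r\log n)$ calls.

In Step 2, $W_1$ is narrow over $a_0$, and $\mathcal I_1\subseteq\mathcal I_0$ is $a_0$-independent. Proposition 1 gives $\sum_T(|\mathcal N_T|-1)\le2r_1$, so the chains cost $O(r_1\log n)$ calls. Step 3 evaluates at most $\tau_2^2/2\le\tau r_2$ pairs. Step 5 uses at most $2\tau_4\le4r_4$ minimizations. Summing over windows gives the stated cost.

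Windows that leave early have at most $\tau/2$ terminals. Consider a window $W_4$ that reaches Step 5, with ancestors $W_1,W_2,W_3$. Let $\mathcal T'$ be the set of its terminals that contain exactly one terminal of $W_1$. The other terminals contain at least two, so
$$|\mathcal T'|\ge2\tau_4-\tau.\tag{9}$$

Let $S\in\mathcal T'$ contain the terminal $T$ of $W_1$, so that $S\subseteq\bigcup(\mathcal I_1+T)$. In the chain of $T$, take the least $j$ with $\lambda_{j+1}\le a_2$. Then $j=0$ or $\lambda_j>a_2$. By Lemma 5, $C_j$ lies in the atom of $W_2$ containing $T$, and that atom lies in $S$. Conversely, $\sigma(S)\ge b_4>\lambda_{j+1}$, so Lemma 2 gives $S\subseteq C_j$.

Thus $S=C_j$ was already a terminal of $W_2$. Moreover, $\mathcal I_4+S\subseteq\mathcal I_1[C_j]$ is $a_3$-independent.

Two distinct sets $S,S'\in\mathcal T'$ were therefore examined in Step 3. If their level exceeded $a_3$, Lemma 5 would have put them in one member of $\mathcal U_3$. So $\{S,S'\}$ is $a_3$-independent.

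Proposition 2 now applies to $W_4$ with $c=a_3$. By (9), the number of terminals left is at most
$$\tau_4-\frac{2\tau_4-\tau}{8}=\frac{6\tau_4+\tau}{8}\le\frac{7\tau}{8}.\qquad■$$

PROOF OF THEOREM 1 Put
$$a=\min_i g(\{i\})-1,\qquad b=\max_i\big(g(V)-g(V\setminus\{i\})\big)+1.$$
Each ratio in (1) is an average of marginal values of $g$, so it lies in $(a,b)$ by supermodularity. Start with the window on $[a,b)$ in which $\mathcal U$ consists of the singletons, $\mathcal L=\{V\}$, and every atom is a terminal. Its rank is $n-1$.

Apply an epoch to every unfinished window, and repeat. After $e$ repetitions, every window has at most $(7/8)^en$ terminals. So all windows are finished after $O(\log n)$ repetitions. They give $\mathcal C_\alpha(V)$ on $[a,b)$. Below this range the answer is $\{V\}$, and above it the answer is empty.

The ranks always sum to at most $n-1$. Each repetition therefore costs $O(n\log n)$ calls, apart from the evaluations of pairs, which total at most $\sum_e(7/8)^en^2=O(n^2)$. Between calls, the algorithm only sorts, merges sets and computes the displayed quantities. This takes $\tilde O(n)$ operations per call or list entry, and there are $\tilde O(n^2)$ of those. ■

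## V. Discussions

Theorem 1 accepts any minimizer, so it can be combined with any exact minimization algorithm. Ene and Nguyen [12] give a deterministic one that uses $O(n^2\log n)$ function values and $\tilde O(n^{\omega+1})$ exact real arithmetic operations, where $\omega$ is the matrix multiplication exponent. In the same arithmetic model, the dendrogram of any real-valued convex game is thus computable deterministically with $O(n^3\log^3n)$ values of $g$ and $\tilde O(n^{\omega+2})$ operations.

The reduction also preserves the graphical model of [1]. Consider a digraph with $m$ arcs of nonnegative real weight, and let $w(B,C)$ be the total weight from $B$ to $C$. For $\beta\in[0,1]$, that model is
$$g(B)=\beta w(B,B)-(1-\beta)w(V\setminus B,B)=\beta w(V,B)-w(V\setminus B,B).$$
So $f_\alpha$ is a cut function plus a modular function.

Our only other non-modular term is a maximum of weights $c_0\le c_1\le\dots\le c_k$. Here $c_0$ is always present, and $c_j$ is present when a set $P_j$ is selected. To represent it, add nodes $z_1,\dots,z_k$, where selecting $z_j$ costs $c_j-c_{j-1}$. Use arcs of infinite capacity so that $P_j$ forces $z_j$, and $z_j$ forces $z_{j-1}$. Each minimization is then one minimum cut. The dendrogram takes $O(n\log^2n)$ max-flows on networks with $O(n)$ nodes and $O(m+n)$ arcs, besides the evaluations and arithmetic of Theorem 1.

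Theorem 3 counts evaluations as calls. It therefore shows that the randomized bound of Theorem 2 is nearly optimal, and that the single-threshold bound is optimal up to a constant factor. It does not bound the running time of algorithms that work outside the model of Definition 2.

## VI. Conclusions

All strong communities of a real-valued convex game, with their exact strengths, can be found with a near-linear number of ordinary submodular minimizations and $O(n^2)$ evaluations. Two questions remain open. One is whether the factor $\log^2n$ can be removed. The other is whether a deterministic algorithm can also make the number of evaluations near-linear.

## VII. Appendix

### Proof of Lemma 1

Submodularity gives
$$f_\alpha(B\cup C)-f_\alpha(B)\le f_\alpha(C)-f_\alpha(B\cap C),$$
so the first assertion follows from (2).

For the second, suppose both strengths are at least $\alpha$. A nonempty $B\subseteq C\cup C'$ meets one of the two sets, say $C$. Applying the first assertion twice gives $f_\alpha(C\cup C')\le f_\alpha(B\cup C)\le f_\alpha(B)$. Now use (2). ■

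### Proof of Lemma 2

For 1), note that $\min_Pf_\alpha(P)$ cannot decrease on passing to a subfamily $\mathcal B'$. Hence
$$f_\alpha(\mathcal B')-f_\alpha(\mathcal B)\ge F_\alpha(\mathcal B')-F_\alpha(\mathcal B),$$
and it suffices to treat the hypothesis on $f_\alpha$. Given $\emptyset\neq B\subsetneq X$, let $\mathcal B'$ consist of the members that meet $B$. The hypothesis and Lemma 1 give $f_\alpha(X)\le f_\alpha(\mathcal B')\le f_\alpha(B)$. Under the strict hypotheses, the first inequality is strict if $\mathcal B'\ne\mathcal B$, and the second is strict otherwise.

For 2), suppose $\sigma(C)>\alpha$ and $C\subseteq X$ meets at least two members. Let $\mathcal B'$ consist of the members it meets, and let $P$ minimize $f_\alpha$ among them. Lemma 1 gives $f_\alpha(\mathcal B')\le f_\alpha(P\cup C)<f_\alpha(P)$. So $\mathcal B'$ is violated.

Conversely, suppose a subfamily $\mathcal B'$ is violated. Let $C$ be an inclusionwise minimal minimizer of $f_\alpha$ among the nonempty subsets of $\bigcup\mathcal B'$. Then $\sigma(C)>\alpha$. If $C$ lay in a member $P$, we would have $P\in\mathcal B'$ and $f_\alpha(P)\le f_\alpha(C)\le f_\alpha(\mathcal B')$, a contradiction. ■

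### Proof of Theorem 2

For 1), run Lemma 4 from the singletons, using smallest minimizers. Each merged family is then the only minimizer of $F_\alpha$ among its subfamilies. By Lemma 2, all members keep strength above $\alpha$, and at the end every set of strength above $\alpha$ lies in one member. The non-singleton members are therefore exactly $\mathcal C_\alpha(V)$.

For 2), make two changes to the algorithm of Theorem 1.

First, use largest minimizers in Lemma 4. Settle $Q$ only when $\mathcal M=\{Q\}$, and merge otherwise. That proof still applies, since merging needs only $F_\alpha(\mathcal M)\le0$. Now every settled subfamily with at least two members has $F_\alpha>0$. Consequently, in every window, any two atoms have level strictly below $b$. This also holds in the initial window.

Second, in Step 3 with $\tau_2\ge2$, use only $\lceil5\tau_2\ln n\rceil$ pairs of terminals, drawn independently and uniformly. An epoch now costs $O(r\log n)$ calls in all. Every window remains valid whatever the sample, and terminal counts never increase.

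For the analysis, sort all pairs of terminals of $W_2$ by level. A fixed run of $\lfloor\tau_2/2\rfloor+1$ consecutive pairs contains at least a $1/\tau_2$ fraction of them. The sample misses it with probability at most $n^{-5}$. There are at most $n^2$ such runs per window, and at most $n$ unfinished windows $W_2$ in one repetition. So, conditionally on the past, with probability at least $3/4$ no run is missed.

Assume that no run is missed, and follow the proof of Proposition 3. A pair from $\mathcal T'$ that is not $a_3$-independent has its level in $(a_3,b_3)$. The pairs with levels in this interval are consecutive and unsampled, so there are at most $\tau/2$ of them. Delete one member of each such pair from $\mathcal T'$. Proposition 2 applies to what remains, and leaves at most $7\tau/8+\tau/16=15\tau/16$ terminals.

The expected number of repetitions is therefore $O(\log n)$, and each costs $O(n\log n)$ calls. ■

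### Proof of Theorem 3

Let $g_0(B)=|B|^2$. For incomparable sets $A,B$, its supermodular inequality has slack $2|A\setminus B||B\setminus A|\ge2$. For $i\in V$, let $g_i$ agree with $g_0$ except that $g_i(\{i\})=3/2$. Then $g_i$ is also supermodular.

By (1), $\sigma(V)=n+1$ under $g_0$. Under each $g_i$, it equals
$$\alpha:=n+1-\frac1{2(n-1)}.$$
So $V\in\mathcal C_\alpha(V)$ holds for $g_0$ and fails for every $g_i$.

Consider a call $(\mathcal D,\psi)$, and let $h=\psi-g_0$ have minimum $\mu$ on $\mathcal D$. The answers for $g_0$ and $g_i$ can differ only if $\{i\}\in\mathcal D$ and $h(\{i\})\le\mu+1/2$. If this held for two indices $i\ne j$, then
$$2\mu\le h(\emptyset)+h(\{i,j\})\le h(\{i\})+h(\{j\})-2\le2\mu-1,$$
which is impossible. Each call thus distinguishes $g_0$ from at most one $g_i$.

On input $g_0$, a correct deterministic algorithm must make a distinguishing call for every $i$, so it makes at least $n$ calls. An algorithm with error probability at most $1/3$ must make such a call for each $i$ with probability at least $1/3$. Its expected number of calls is at least $n/3$. ■
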